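# Personal Rankings from Discrete Ratings: Logarithmically Many Comparisons Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system needs one ranking per user, yet most of its feedback consists of likes and dislikes. We ask how many ratings and pairwise comparisons are needed when users differ in their tastes as well as in their rating thresholds. We use a noiseless latent factor model of fixed dimension $d\ge2$. The $n$ items and $m$ users are drawn from bounded, overlapping densities, and all features, tastes and thresholds are hidden. Ratings alone leave a constant fraction of pairs misordered, in the worst case over a small family of populations, even if every user rates every item. However, an average Spearman footrule of $\varepsilon n^2$ can be reached with $O((n+m)\log(1/\varepsilon))$ adaptive ratings and $O(\log(1/\varepsilon))$ comparisons *in total, over all users*. This holds for small $\varepsilon$ whenever $\min(n,m)\ge\varepsilon^{-1}\log^{16}(1/\varepsilon)$, and users need not return. Both counts are optimal up to constants that depend on the population. The range of $\varepsilon$ is optimal up to logarithmic factors: below a constant times $1/\min(n,m)$, one needs $\Omega(n+m)$ comparisons. The bounds concern queries, not running time.

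## 1 Introduction

Platforms that rank items for people can ask two kinds of questions: whether a person likes an item, and which of two items the person prefers. Answers of the first kind are plentiful, while the second kind usually has to be solicited. How much of the work of ranking can be left to ratings?

Villemaud, Sankagiri and Grossglauser (2025) studied this question when a rating is a score cut at an unknown personal threshold. For $n$ items and polynomially more users $m$, they showed that ratings leave a footrule uncertainty of order $n^2/m$. Their users all share one ranking, and they expected disagreement to make the problem harder. Disagreement is the situation for which recommender systems are built, and it is the subject of this paper.

We give each item a hidden feature vector, and each user a hidden taste vector and a hidden threshold. A user likes an item if the inner product of taste and features exceeds the threshold. Users arrive one at a time, answer without noise, and leave. The platform must output a ranking for every user. The dimension is fixed and at least two, and the densities satisfy the regularity and overlap conditions of Definition 1. These conditions allow the tastes to lie in an arbitrarily narrow cone.

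Disagreement creates an obstacle that no amount of ratings removes. One can mix the thresholds into the tastes in a way that preserves every rating and changes the rankings (Lemma 1). This ambiguity has only $d$ parameters, which are shared by the whole population. A comparison made by one user can therefore correct the rankings of all the others.

Theorems 1 and 2 turn this observation into a query complexity. Let $\varepsilon n^2$ be the target footrule per user and let $\kappa=\min(n,m)$. For a platform that does not know these $d$ parameters, the picture is as follows.

| Accuracy | Comparisons needed | Queries needed in total |
|---|---|---|
| $\mathrm{polylog}(\kappa)/\kappa\le\varepsilon\le\varepsilon_0$ | $\Theta(\log(1/\varepsilon))$ | $\Theta((n+m)\log(1/\varepsilon))$ |
| $\varepsilon\le c/\kappa$ | $\Omega(n+m)$ | $\Omega((n+m)\log\kappa)$ |

One algorithm attains both entries of the first row. The lower bound on the total also applies to algorithms that ask only comparisons. In this regime, all but logarithmically many comparisons can thus be replaced by ratings, at the price of a constant factor.

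**Structure of the paper.** Section 2 sets up the model and exhibits the ambiguity. Section 3 states the theorems and the principal lemmas. Section 4 gives the algorithm and proves the upper bound. Section 5 discusses earlier work and limitations. The appendices contain the remaining proofs.

## 2 Model and Problem

### 2.1 Model and Definitions

Fix $d\ge2$. Item $i\in[n]$ has features $X_i\in\mathbb R^d$. User $u\in[m]$ has a taste $W_u\in S^{d-1}$ and a threshold $Y_u\in\mathbb R$. Items are *iid*, users are *iid*, and the two samples are independent. The pair of laws is the *population* $P$.

A *rating* reveals whether $\langle W_u,X_i\rangle>Y_u$. A *comparison* reveals whether $\langle W_u,X_i\rangle>\langle W_u,X_j\rangle$. Queries are adaptive, but a user cannot be queried once the next one has arrived.

**Definition 1 (Admissible population).** $P$ is admissible if the following hold.

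1. $X$ has a bounded density, continuous and positive on a bounded connected open set $\mathcal X$, and zero elsewhere.
2. $(W,Y)$ has a bounded density, continuous and positive on a bounded open set $\mathcal Y\subset S^{d-1}\times\mathbb R$, and zero elsewhere.
3. Every point of $\overline{\mathcal X}$ lies on a hyperplane $\{\langle W,\cdot\rangle=Y\}$ with $(W,Y)\in\mathcal Y$. Every such hyperplane with $(W,Y)\in\overline{\mathcal Y}$ meets $\mathcal X$.

The third condition says that each item divides the users and each user divides the items. For example, take $X$ uniform on the unit ball, $W$ uniform on a cap of any angular radius $\alpha\in(0,\pi/2)$, and $Y$ independent and uniform on $(-\rho,\rho)$, where $\cos\alpha<\rho<1$.

Let $\sigma_u(i)$ be the rank of $\langle W_u,X_i\rangle$ in increasing order, and let $\mathrm{SF}(\sigma,\sigma')=\sum_i|\sigma(i)-\sigma'(i)|$. The *error* of an algorithm with outputs $\hat\sigma_u$ is
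$$\frac1{mn^2}\sum_{u=1}^m\mathbb E\,\mathrm{SF}(\hat\sigma_u,\sigma_u).$$

Throughout, $P$ is admissible. The constants $c,C>0$ depend only on $P$ and may change from line to line. We write $[v]=v/|v|$ and $\theta_N=(\log N)^2/N$. A bar over an indexed quantity denotes its average.

### 2.2 The Cost of Disagreement

Put $x_i=[(X_i,1)]$ and $y_u=[(W_u,-Y_u)]$. Their laws $\mu,\nu$ have bounded densities on open sets $U,V\subset S^d$. A rating is the sign of
$$t_{iu}=\langle x_i,y_u\rangle .$$

For a small $\tau\in\mathbb R^d$, define the *tilted population* $P_\tau$ by
$$X^\tau=\frac{X}{1+\langle\tau,X\rangle},\qquad (W^\tau,Y^\tau)=\frac{(W+Y\tau,\;Y)}{|W+Y\tau|}.$$
We restrict to $|\tau|\le\tau_0$ for a sufficiently small constant $\tau_0>0$. Each $P_\tau$ is then admissible. We call $e_\tau=[(\tau,1)]$ the *horizon*.

**Lemma 1.** *Tilting changes no rating. Under $P_\tau$, user $u$ prefers $i$ to $j$ if and only if $\langle z_{uij},e_\tau\rangle>0$, where*
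$$z_{uij}=t_{iu}\,x_j-t_{ju}\,x_i. \tag{1}$$

*Proof.* We have
$$\langle W^\tau,X^\tau\rangle-Y^\tau=\frac{\langle W,X\rangle-Y}{|W+Y\tau|\,(1+\langle\tau,X\rangle)}.$$
The denominator is positive, so the ratings are unchanged. The same formula shows that $u$ orders the items by $t_{iu}/\langle x_i,e_\tau\rangle$. ∎

From now on $x_i,y_u$ denote the untilted vectors, so the tilt enters only through the horizon.

**Definition 2 (Model and frame).** A *model* is a list of unit vectors $\hat x_i,\hat y_u$. A *change of frame* replaces them by $[A\hat x_i]$ and $[A^{-\top}\hat y_u]$ for an invertible matrix $A$. It preserves all predicted ratings. In a given frame we write
$$a_i=|\hat x_i-x_i|,\qquad b_u=|\hat y_u-y_u|.$$
The infimum of $\bar a+\bar b$ over all frames is denoted $\mathrm{dist}$. The model *misfits* the pair $(i,u)$ if $t_{iu}\langle\hat x_i,\hat y_u\rangle\le0$.

## 3 Query Complexity

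### 3.1 Main Theorems

**Theorem 1.** *Let $d\ge2$ and let $P$ be admissible. There are $C,\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and*
$$\min(n,m)\ge\varepsilon^{-1}\log^{16}(1/\varepsilon),$$
*then the algorithm of Section 4 has error at most $\varepsilon$ under every $P_\tau$. On every run it asks at most $C(n+m)\log(1/\varepsilon)$ ratings and at most $C\log(1/\varepsilon)$ comparisons.*

**Theorem 2.** *Let $d\ge2$ and let $P$ be admissible. There are $c,C,\varepsilon_0>0$ with the following property. Let $\kappa=\min(n,m)\ge C$. Suppose that a randomized algorithm asks at most $Q$ queries, of which at most $S$ are comparisons, and has error at most $\varepsilon$ under every $P_\tau$. Then, even if users may return:*

1. *$\varepsilon\ge c\,2^{-S/d}-C\kappa^{-1/2}$, whatever $Q$ is.*
2. *If $1/\kappa\le\varepsilon\le\varepsilon_0$, then $S\ge c\log(1/\varepsilon)$ and $Q\ge c(n+m)\log(1/\varepsilon)$.*
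3. *If $\varepsilon\le c/\kappa$, then $S\ge c(n+m)$, whatever $Q$ is.*

**Interpretation of the theorems.** With $S=0$, the first lower bound says that the error from ratings alone does not tend to zero. Theorem 1 repairs this with a number of comparisons that depends on neither $n$ nor $m$. Almost every user receives an accurate ranking without ever comparing two items.

The third lower bound marks the end of this regime. With few comparisons, the footrule per user is at least of order $n^2/m+n$. The first term is the counterpart of the law of Villemaud et al. The second appears because each taste is seen through only $n$ ratings.

### 3.2 Proof of Theorems

Theorem 2 is proved in Appendix C. Theorem 1 rests on the three lemmas below, which are proved in Appendices A and B.

We meet three *search problems*. In each, a unit target $e$ must be found from the signs of $g=\langle z,e\rangle$, for random vectors with $|z|\le2$:

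- a user $e\in V$, from items $z\sim\mu$;
- an item $e\in U$, from users $z\sim\nu$;
- the horizon $e=e_\tau$, from triples $z=z_{uij}$.

We say that $z$ *blocks* a unit vector $e'$ if $g\ne0$ and $\operatorname{sign}(g)\langle z,e'\rangle\le-|g|$.

**Lemma 2.** *The following hold in all three problems, with constants uniform in the target, for some power of two $c_0\le1$.*

*(a) $\mathbb P(|g|\le t)\le Ct$. For triples, this also holds conditionally on the user and on either item.*

*(b) There are sets $\mathcal B_1,\dots,\mathcal B_{2d}$ with $\mathbb P(z\in\mathcal B_j,\ t/2<|g|\le t)\ge ct$ for $t\le c_0$. For each unit $e'$ there is a $j$ such that every $z\in\mathcal B_j$ with $0<|g|\le c_0|e'-e|$ blocks $e'$.*

We solve these problems with a budgeted form of the rule of Cohn, Atlas and Ladner (1994).

> **LOCATE.** Vectors $\hat z_1,\dots,\hat z_N$ arrive in turn, each with a hidden answer $\pm1$. Start with the cone $\mathcal C=\mathbb R^{d+1}$. Request answer $s$ if $\langle\hat z_s,\cdot\rangle$ takes both signs on $\mathcal C$ and fewer than $C_1\log N$ answers have been requested. In that case, intersect $\mathcal C$ with the open halfspace given by the answer. At the end, return a unit vector of $\mathcal C$, chosen by a fixed rule.

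The cone is always open and nonempty. The requests and the cone are compatible with changes of frame, so we may analyze LOCATE in any frame.

**Lemma 3.** *Let $z_1,\dots,z_N$, $N\ge2$, be iid in one of the search problems. The vectors $\hat z_s$, of norm at most $2$, and the answers may depend on them arbitrarily. Call $s$ clean if $|\hat z_s-z_s|<|g_s|/2$ and its answer is $\operatorname{sign}g_s$. If $C_1$ is large enough, the output $\hat e$ satisfies*
$$\mathbb E|\hat e-e|\le C\log N\left(\frac1N+\sum_{s=1}^N\frac{\mathbb P(s\text{ is not clean})}{s}\right).$$

LOCATE passes accuracy between items and users, losing logarithmic factors each time. The next lemma is what gains accuracy. It concerns a sparse set of ratings that favours items near a user's threshold.

Take $N$ items, $N$ users, and independent uniform variables $\xi_{iu}\in[0,1]$. Put
$$p_{iu}=\min(1,\theta_N/|t_{iu}|),\qquad \omega_{iu}=\mathbb 1(\xi_{iu}\le p_{iu})/p_{iu}.$$
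The *weight* of a set of pairs is $N^{-2}\sum\omega_{iu}$ over that set. Let $\mathrm{err}$ be the weight of the pairs that a model misfits.

**Lemma 4.** *With probability at least $1-C/N$, every model satisfies*
$$\mathrm{dist}\le C(\mathrm{err}+\theta_N).$$
*On the same event, for every $s\ge0$, the average of $\omega_{iu}\mathbb 1(|t_{iu}|\le s)$ along any row or column is at most $C(s+\theta_N)$.*

The platform cannot compute $p_{iu}$, which depends on the hidden vectors. The algorithm uses its current model to cover most of the weight instead.

We also use the following consequence of Chernoff's bound at dyadic scales.

**Strip bound.** Suppose that $k$ *iid* variables satisfy $\mathbb P(|g|\le s)\le Cs$. Outside an event of probability $Ce^{-c\log^2k}$, the fraction of them with $|g|\le s$ is at most $C'(s+\theta_k)$ for all $s\ge0$.

## 4 Upper Bound on the Number of Queries

The algorithm maintains estimates of a *core* of items $1,\dots,N$, and doubles the core until it has size $N_*$. Here $N_*$ is the least power of two above $C_2\varepsilon^{-1}\log^8(1/\varepsilon)$. For small $\varepsilon$ we have $\min(n,m)\ge5N_*$. Besides $d$, the constants $C_1,C_2$ are all that the algorithm knows about $P$.

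Every arriving user is first *located*: we run LOCATE on the current core estimates, in a fresh random order, with that user's ratings as answers. This gives $\hat y_u$. We store the ratings that $\hat y_u$ predicts for the core.

> **Growing the core.** Start with arbitrary $\hat x_1,\hat x_2$. For $N=2,4,\dots,N_*/2$, put $\ell=\log(2N)$ and perform three phases.
>
> **EXTEND.** Locate $N$ new users. For each item $N<i\le2N$, run LOCATE on their vectors $\hat y_u$ as they arrive, with their ratings of $i$ as answers. This gives $\hat x_i$.
>
> **SAMPLE.** Choose a frame in which the least eigenvalue of $\frac1{2N}\sum_{i\le2N}\hat x_i\hat x_i^\top$ is at least half its supremum over frames. Locate $2N$ new users. For each, sort the $2N$ items by increasing $|\langle\hat x_i,\hat y_u\rangle|$. Ask for the rating of the item $i$ in position $k$ if $\xi_{iu}\le\ell^7/k$, up to a limit of $4\ell^8$ ratings.
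>
> **FIT.** Find any model that misfits none of the ratings just sampled. Its $2N$ item vectors form the new core.

> **Finishing.**
>
> 1. Perform EXTEND with $N_*$ users, for all items $i>N_*$.
> 2. Locate all remaining users. Assign the first $N_*$ of them to disjoint pairs of items outside the core. As they arrive, run LOCATE on the vectors $\hat z_{uij}$ computed from the model by (1), with comparisons as answers. This gives $\hat e$.
> 3. For each user who arrived in a round $N<N_*$, recompute $\hat y_u$ without any query. Run LOCATE on the final estimates of items $1,\dots,N$, in a fresh random order, with the stored predictions as answers.
> 4. For each user, sort the items by the score $1+|\{j:\langle\hat z_{uij},\hat e\rangle>0\}|$.

FIT is always feasible, since the true vectors are a solution. Let $\delta_N$ be the expected infimum, over frames, of the average error of the core of size $N$.

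**Lemma 5.** $\delta_N\le C\theta_N$.

*Proof.* Consider round $N$, with $N$ large. We analyze it in a frame, chosen before the round, whose average core error is within $1/N$ of the infimum.

A new user is independent of the core and its estimates. By Lemma 2(a), a uniformly chosen core item fails to be clean with probability at most $C(\delta_N+1/N)$. Lemma 3 gives
$$\mathbb E b_u\le C\ell^2(\delta_N+1/N). \tag{2}$$
A new item is independent of the pairs $(y_u,\hat y_u)$ used in EXTEND. The same argument gives
$$\mathbb E a_i\le C\ell^4(\delta_N+1/N)\qquad(i>N). \tag{3}$$
For a user in SAMPLE, let $\phi_u$ be the fraction of items $j\le2N$ with $|t_{ju}|\le2a_j$. By independence, $\mathbb E\phi_u\le C\,\mathbb E\bar a$.

We claim that, outside an event of probability $C/N$, the position $k_{iu}$ of item $i$ for user $u$ satisfies
$$\frac{k_{iu}}{2N}\le C\big(|t_{iu}|+a_i+b_u+\phi_u+\bar a+\theta_{2N}\big). \tag{4}$$
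This is trivial if $\bar a$ exceeds a small constant. Otherwise, outside such an event, the empirical law of the $\hat x_i$ is close to $\mu$ in bounded-Lipschitz distance. There are then constants $\lambda,s_0>0$ with two properties. The second moment matrix of the $\hat x_i$ has least eigenvalue at least $\lambda$. For each unit $v$, at most a fraction $\lambda/4$ of the items have $|\langle\hat x_i,v\rangle|\le s_0$.

Let $A$ map our frame to the one chosen in SAMPLE, and let $\chi$ be its condition number. Take $v$ to be its top right singular vector, and test the new second moment matrix against its bottom left singular vector. This gives
$$\lambda/2\le\lambda/4+(\chi s_0)^{-2},$$
so $\chi\le C$. Hence $j$ can precede $i$ only if $|\langle\hat x_j,\hat y_u\rangle|\le C|\langle\hat x_i,\hat y_u\rangle|$ in our frame. Such a $j$ has either $|t_{ju}|\le2a_j$ or $|t_{ju}|\le C(|t_{iu}|+a_i+b_u)$. The strip bound proves (4).

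By Chernoff's bound, the limit of $4\ell^8$ ratings is reached for some user with probability at most $C/N$. Exclude this event too. Apply Lemma 4 to the $2N$ items, the $2N$ users of SAMPLE, and the same variables $\xi_{iu}$.

A pair with positive weight that was not queried satisfies $\ell^7/k_{iu}<\theta_{2N}/|t_{iu}|$. Equivalently, $|t_{iu}|<\ell^{-5}k_{iu}/(2N)$. By (4),
$$|t_{iu}|\le C\ell^{-5}(a_i+b_u+\phi_u+\bar a+\theta_{2N}).$$
By the row and column bounds of Lemma 4, these pairs have total weight at most
$$C\ell^{-5}(\bar a+\bar b+\bar\phi)+C\theta_{2N}.$$
The model returned by FIT misfits no other pair of positive weight. Lemma 4, (2) and (3) now give
$$\delta_{2N}\le\frac C\ell\,\delta_N+C\theta_{2N}.$$
For large $N$ we have $C/\ell\le1/4$. Since $\theta_N\le2\theta_{2N}$, induction completes the proof. ∎

**Proof of Theorem 1.** Write $\ell_*=\log N_*=O(\log(1/\varepsilon))$. Each item and each user is located with queries at most once. All SAMPLE phases together use a further $O(N_*\ell_*^8)=O(n)$ ratings. Comparisons occur in a single call of LOCATE. This proves both query bounds.

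Work in a near-optimal frame for the final core. By Lemma 5 and the arguments for (2) and (3), users located against this core have $\mathbb Eb_u\le C\ell_*^4/N_*$. Items outside it have $\mathbb Ea_i\le C\ell_*^6/N_*$.

*The horizon.* The true triples in step 2 are *iid*, and
$$|\hat z_{uij}-z_{uij}|\le2(a_i+a_j+b_u).$$
For these triples, $a_i$ and $b_u$ do not depend on $x_j$, and $a_j$ does not depend on $x_i$. By the conditional form of Lemma 2(a), each triple fails to be clean with probability at most $C\ell_*^6/N_*$. Hence $\mathbb E|\hat e-e_\tau|\le C\ell_*^8/N_*$.

*Early users.* Consider the $3N$ users of round $N$. In step 3, item $i$ is clean for $u$ unless
$$|t_{iu}|\le2a_i+a_i^{\rm old}+b_u^{\rm old},$$
where the old errors are measured in the frame used to analyze that round. The final errors of the first $N$ items have expected sum at most $C\ell_*^2$, since this holds for the whole final core.

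By the strip bound in rows and columns, the expected fraction of unclean pairs is at most $C\ell_*^4/N$. By Lemma 3, the recomputed errors of these $3N$ users have expected sum at most $C\ell_*^6$. There are $O(\ell_*)$ rounds and $m\ge N_*$. Averaging over all items and users therefore gives
$$\mathbb E\big[\bar a+\bar b+|\hat e-e_\tau|\big]\le C\ell_*^8/N_*.$$

*The rankings.* A triple is predicted wrongly only if
$$|\langle z_{uij},e_\tau\rangle|\le2(a_i+a_j+b_u+|\hat e-e_\tau|).$$
At the cost of a factor two, count only triples with $a_j\le a_i$. For fixed $(u,i)$, apply the strip bound over $j$. The expected fraction of wrong triples is at most $C\ell_*^8/N_*$.

The score of $i$ differs from $\sigma_u(i)$ by at most the number of wrong triples $(u,i,j)$. Sorting produces a permutation nearest to the score vector in $\ell^1$. Thus $\mathrm{SF}(\hat\sigma_u,\sigma_u)$ is at most twice the number of wrong triples of user $u$. The error is at most $C\ell_*^8/N_*$. This is at most $\varepsilon$ if $C_2$ is large and then $\varepsilon_0$ is small. ∎

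## 5 Discussion and Related Work

The closest work is Villemaud et al. (2025). We take from it the hidden thresholds, the sequential users, the footrule, and the idea of locating a user before asking the informative ratings. Their model has $d=1$ and a common taste. There a tilt is an increasing map of the scores and does no harm.

Fageot et al. (2026) give a joint model of ratings and comparisons, and show experimentally that a mixture can beat either kind alone. Goldberger and Rudi (2026) combine the two adaptively to select the best items. Both consider a common score for each item. Our theorems establish a benefit of mixing for personal rankings, and determine the order of both amounts.

When item features are known, Jamieson and Nowak (2011) rank for one user with about $d\log n$ comparisons on average. Kane et al. (2017) show that comparisons can greatly reduce the cost of learning a halfspace on known points. Here the points must be learned too. One-bit matrix completion (Davenport et al., 2014) does learn both sides, but it uses a known noise distribution to fix the scales that signs lose.

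Several ingredients have earlier sources. The analysis of LOCATE on clean data follows disagreement-based active learning (Hanneke, 2014). Sampling near an estimated boundary goes back to margin-based active learning (Balcan et al., 2007). Qualitative rigidity is known for limits of order types (Goaoc et al., 2018) and for ordinal unfolding (Arias-Castro et al., 2023). Goaoc and Padrol (2025) obtain quantitative rigidity from specially constructed extra points. Lemma 7 below belongs to this line and uses the classical constructions of Möbius and von Staudt. The passage from it to Lemma 4 adapts the compactness and linearization method familiar from rigidity estimates in analysis.

**Main takeaways.** Ratings place items and users relative to each other, at the best possible order of cost. They miss one global piece of information, which a few comparisons supply. Comparisons are needed in bulk only near and below the resolution $1/\min(n,m)$.

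**Limitations.** Answers are noiseless, the dimension is fixed and known, and the overlap condition excludes items that everyone likes. The constants come partly from compactness and are not explicit. We know no polynomial-time method for FIT, although its input size depends only on $\varepsilon$. The exponent $16$ is not optimized, and the window between the two regimes remains open. Finally, the logarithmic lower bound on comparisons concerns a platform that does not know the tilt.

## Appendix A: The Search Problems

### A.1 Proof of Lemma 2

(a) A strip $\{|\langle\cdot,v\rangle|\le t\}$ with $|v|\ge c$ has surface measure at most $Ct$ on $S^d$. This covers the first two problems. For triples,
$$g=\big\langle x_j,\ t_{iu}e_\tau-\langle x_i,e_\tau\rangle y_u\big\rangle .$$
The second vector has norm at least $c$, because $\langle x_i,e_\tau\rangle\ge c$ and $y_u$ stays away from $\pm e_\tau$. The roles of $i$ and $j$ are symmetric.

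(b) Fix a target in $\overline V$, in $\overline U$, or equal to $e_0$. There are $d$ sample values, in the region of positive density, at which $g=0$ and whose vectors $z^1,\dots,z^d$ span $e^\perp$. In the first two problems this follows from overlap. In the third, $g=0$ means $X_j-X_i\perp W$, and then $z$ is a positive multiple of
$$(\langle W,X_i\rangle-Y)\,(X_j-X_i,0).$$
Such vectors span $e_0^\perp$, since $W$ ranges over an open set.

Let the sets $\mathcal B_j$ require $\operatorname{sign}(g)z$ to lie in small neighbourhoods of the $2d$ vectors $\pm z^k$. The gradient of $g$ is nonzero at the chosen sample values, which gives the probability bound. There is also $c_1>0$ such that every unit $v\perp e$ has a class on which $\operatorname{sign}(g)\langle z,v\rangle\le-c_1$. Both facts persist for nearby targets, so compactness makes the constants uniform.

Write $e'=e\cos\alpha+v\sin\alpha$ with $\alpha\in[0,\pi]$, and take $c_0\le c_1/4$. On the class associated with $v$,
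$$\operatorname{sign}(g)\langle z,e'\rangle\le|g|\cos\alpha-c_1\sin\alpha .$$
Suppose $|g|\le c_0|e'-e|$. If $\alpha\le\pi/2$, then $c_1\sin\alpha\ge c_1|e'-e|/\sqrt2\ge2|g|$. If $\alpha>\pi/2$, use $c_1\ge|g|$ and $|\cos\alpha|+\sin\alpha\ge1$. In both cases the right side is at most $-|g|$. ∎

### A.2 Proof of Lemma 3

Let $R_s$ be the supremum of $|e'-e|$ over unit vectors blocked by none of $z_1,\dots,z_s$. Lemma 2(b) gives $\mathbb P(R_s>r)\le2d\,e^{-crs}$. With probability at least $1-1/N$, therefore,
$$R_{s-1}\le C\log N/s\qquad(1\le s\le N+1). \tag{5}$$

Call $s$ *active* if $|g_s|\le4R_{s-1}$. Split time into epochs with radii $r=2,1,\frac12,\dots$, stopping when $r<1/N$. The epoch of radius $r$ ends once every class has produced an example with $0<|g|\le c_0r/2$. The unblocked radius is at most $r$ during this epoch.

Given $|g|\le4r$, each required kind of example has probability at least $c$. The number of active indices in all epochs is thus dominated by a sum of $O(\log N)$ independent geometric variables with constant mean. Later active indices have $|g|\le4/N$, and their number is at most a binomial variable with bounded mean. For large $C_1$, there are fewer than $C_1\log N$ active indices, with probability at least $1-1/N$.

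Assume this event and (5). We claim that, as long as all examples are clean, $e\in\mathcal C$, no unit vector of $\mathcal C$ is blocked, and the budget is not exhausted.

Indeed, if a clean example $s$ is queried, then $\hat z_s$ is orthogonal to a unit vector of $\mathcal C$. So $|g_s|/2<|\langle\hat z_s,e\rangle|\le2R_{s-1}$, and $s$ is active. After a clean example, queried or not, the open cone $\mathcal C$ contains $e$ and lies in $\{\operatorname{sign}(g_s)\langle\hat z_s,\cdot\rangle>0\}$. This halfspace contains no unit vector blocked by $z_s$. The claim follows by induction.

Let $s$ be the first unclean index, or $N+1$ if there is none. The cone only shrinks, so $|\hat e-e|\le R_{s-1}$. Apply (5) and sum over $s$. The excluded events contribute at most $4/N$. ∎

## Appendix B: Proof of Lemma 4

We first isolate the properties of the sample that are needed. We then show that a model with few misfits is close to the truth, and finally linearize around the truth. Write $\theta=\theta_N$.

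### B.1 Regular Samples

For dyadic $t\le1$, let
$$K_t^\pm(x,y)=t^{-1}\mathbb 1(0<\pm\langle x,y\rangle\le t).$$
By the Funk–Hecke formula, this kernel acts on spherical harmonics of degree $k$ by the multiplier
$$\frac{c_d}{t}\int_0^tP_k(\pm s)(1-s^2)^{(d-2)/2}\,ds,$$
where $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. For $d\ge2$, we have $|P_k|\le1$ and $P_k\to0$ locally uniformly on $(-1,1)$. The multipliers therefore tend to zero uniformly in $t$.

Let $K^\pm_{t,L}$ be the truncation to degrees at most $L$. It is a polynomial kernel bounded by some $C_L$. The operator $K^\pm_t-K^\pm_{t,L}$ from $L^2(\nu)$ to $L^2(\mu)$ has norm at most $\eta_L$, where $0<\eta_L\to0$ and $\eta_L$ does not depend on $t$. As $t\to0$, both truncated kernels converge uniformly to the truncation of one operator. That operator is a positive multiple of averaging over the great sphere $x^\perp$.

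Call the sample *$J$-regular* if the following hold.

- **(R1)** The row and column bounds of Lemma 4 hold. For each item, each of its classes $\mathcal B_j$, and each dyadic $t\in[\theta,c_0]$, the row average of $\omega_{iu}\mathbb 1(y_u\in\mathcal B_j,\ t/2<|t_{iu}|\le t)$ is at least $ct$. The same holds for columns. The constants do not depend on $J$.
- **(R2)** For $L\le J$ and dyadic $t\in[\theta,1]$, the matrices with entries $\omega_{iu}K^\pm_t(x_i,y_u)-K^\pm_{t,L}(x_i,y_u)$ have operator norm at most $2\eta_LN$.
- **(R3)** The empirical laws are within $1/J$ of $\mu$ and $\nu$ in bounded-Lipschitz distance.

**Lemma 6.** *The sample is $J$-regular with probability at least $1-C_J/N$.*

*Proof.* We may assume that $N$ is large in terms of $J$. When $|t_{iu}|\le t$ and $t\ge\theta$, we have $\omega_{iu}\le t/\theta$. Also $\omega_{iu}$ has conditional mean one. Lemma 2 and Chernoff's bound give each inequality of (R1) with failure probability $e^{-cN\theta}=e^{-c\log^2N}$. For (R3), apply Hoeffding's inequality to a finite net of test functions.

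For (R2) we use Oliveira (2010, Lemma 1). If $\zeta_1,\dots,\zeta_N$ are *iid* vectors with $|\zeta|^2\le M$ and $\|\mathbb E\,\zeta\otimes\zeta\|\le1$, then for $0<s\le1$,
$$\mathbb P\Big(\big\|N^{-1}\textstyle\sum_k\zeta_k\otimes\zeta_k-\mathbb E\,\zeta\otimes\zeta\big\|>s\Big)\le4N^2e^{-cNs^2/M}.$$
The bound does not depend on the dimension, so it holds in separable Hilbert spaces by projection.

Fix $t,L$ and the sign. The vectors $\zeta_u=(K_t-K_{t,L})(\cdot,y_u)\in L^2(\mu)$ have squared norm at most $C_L/\theta$. Their second moment has norm at most $\eta_L^2$. Outside probability $C_Le^{-c_L\log^2N}$, their Gram matrix $G$ therefore satisfies $\|G/N\|\le2\eta_L^2$.

Given the users, the rows of the matrix in (R2), divided by $\sqrt N$, are *iid*. Their second moment is $G/N$ plus a diagonal matrix with entries at most $C/(N\theta)$. Its norm is thus at most $3\eta_L^2$.

Since $\omega K_t\le1/\theta$, these rows have squared norm at most $C_L/\theta$ under (R1). Replace longer rows by zero, which only decreases the second moment. A second application of the inequality bounds the empirical second moment by $4\eta_L^2$, which is (R2). A union bound finishes the proof. ∎

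### B.2 Few Misfits Imply a Small Distance

**Lemma 7.** *Consider a sequence of samples whose empirical laws tend to $\mu,\nu$, with models that misfit a vanishing fraction of all pairs. Then $\mathrm{dist}\to0$ along a subsequence.*

*Proof.* A sequence of vectors $\hat p$ *represents* a unit vector $p$ if the fraction of users with $\langle p,y_u\rangle\langle\hat p,\hat y_u\rangle\le0$ tends to zero. Representation of a hyperplane, identified with its normal $h$, is defined dually using items.

All but a vanishing fraction of the items have a vanishing fraction of misfits. Choosing such items converging to $p$ shows that every $p\in\pm U$ is represented.

*Step 1: joins and meets.* Let $h\in\pm V$, and let represented points $p_1,\dots,p_d$ span $h^\perp$. Let $p,p'$ be represented points with positive inner product with $h$.

Perturbations of $h$ realize every sign pattern on $p_1,\dots,p_d$ while staying positive on $p,p'$. Each pattern occurs on an open subset of $\pm V$. Eventually, each is therefore realized on the representatives by some $\pm\hat y_u$. This excludes every nontrivial relation
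$$\textstyle\sum_j\alpha_j\hat p_j+\beta\hat p+\beta'\hat p'=0\qquad\text{with }\beta,\beta'\ge0 .$$
Thus the $\hat p_j$ span a hyperplane $\hat h^\perp$, and $\hat p,\hat p'$ lie strictly on the same side of it. Orient $\hat h$ using one fixed $p$. Then, for every represented $p'\notin h^\perp$, eventually
$$\operatorname{sign}\langle\hat p',\hat h\rangle=\operatorname{sign}\langle p',h\rangle. \tag{6}$$

It follows that $\hat h$ represents $h$. Otherwise, along a subsequence, we could pick items on which the two disagree, with vanishing misfit fraction, converging to a point off $h^\perp$. This contradicts (6). Dually, if $d$ independent represented hyperplanes meet in a point of $\pm U$, their representatives meet in a representative of that point.

*Step 2: a dense construction.* From the coordinate points $f_0,\dots,f_d$ and their sum, finitely many joins and meets construct any rational projective point. We recall this classical fact. Completing with coordinate points or hyperplanes allows arbitrary spans and intersections, and gives $f_i+f_j$. For distinct $i,j,k$, the relations
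$$f_i-stf_j=(f_i+sf_k)-s(f_k+tf_j),\qquad f_i+(s-t)f_j=(f_i+sf_j+f_k)-(f_k+tf_j)$$
give products and differences, and exchanging $i,j$ gives inverses. A point $f_i+\sum_{j\ne i}t_jf_j$ is the intersection over $j$ of the spans of $f_i+t_jf_j$ and the $f_k$ with $k\ne i,j$.

Start with the vertices and barycentre of an affine simplex. Its homothetic copies of ratio $d/(d+1)$, centred at the vertices, cover it. One finite construction yields the vertices and barycentres of all these copies. Include in it every hyperplane spanned by $d$ starting points. Repeating the construction in each copy yields a dense subset of the simplex.

The points used lie in a bounded set, apart from finitely many points at infinity. The affine hyperplanes used have finitely many directions and meet a fixed ball. Choose a distant generic affine hyperplane, and on it a point outside the resulting finitely many slabs. Take homogeneous coordinates $(s_0,\dots,s_d)$ in which this hyperplane is $s_0=0$ and this point is the last basis vector. All points used then have $|s_0|\ge c$ after normalization. All unit normals have last coordinate at least $c$ in absolute value.

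Apply $\operatorname{diag}(\lambda,1,\dots,1,1/\lambda)$ with $\lambda$ large. Up to sign, all points approach the first basis vector and all normals approach the last. Rotate these two vectors to an orthogonal pair in $U\times V$. The entire construction now lies in $\pm U$ and $\pm V$.

*Step 3: fixing the frame.* By Step 1, any $d+1$ representatives of the $d+2$ starting points are eventually independent. Choose frames in which each representative is a multiple of its point. By Step 1 again, every constructed point and hyperplane is represented by multiples of itself. Change the overall sign so that one joined hyperplane has a positive multiple. By (6), every constructed point off that hyperplane represents itself. Such points are dense in a nonempty open set $U_0\subset U$.

Pass to weak limits of the empirical laws of $(x_i,\hat x_i)$ and $(y_u,\hat y_u)$, with supports $\Gamma,\Gamma'$. On $\Gamma\times\Gamma'$ we have $\langle x,y\rangle\langle\hat x,\hat y\rangle\ge0$. The same inequality holds with $(x,\hat x)=(p,p)$ for $p\in U_0$.

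If $y^\perp$ meets an open set on which $\langle p,y\rangle\langle p,\hat y\rangle\ge0$, then $\hat y=y$. Let $U^*\subset U$ be the largest open set over which $\hat x=x$ on $\Gamma$, and define $V^*$ likewise. Every $y\in V$ orthogonal to a point of $U_0\cup U^*$ lies in $V^*$. Every $x\in U$ orthogonal to a point of $V^*$ lies in $U^*$. By overlap, $U_0\subset U^*$.

Finally, $U^*$ is closed in $U$. Let $x\in U\cap\overline{U^*}$. Choose $y\in V\cap x^\perp$ and $p\in U\cap y^\perp$ with $p\ne\pm x$. For $x'\in U^*$ near $x$, some $y'\in V$ near $y$ is orthogonal to both $x'$ and $p$. Successively, $y'\in V^*$, $p\in U^*$, $y\in V^*$ and $x\in U^*$.

Connectedness gives $U^*=U$, and overlap gives $V^*=V$. Hence $\bar a+\bar b\to0$. ∎

### B.3 The Linearized Equation

Let $\Pi_x$ be the orthogonal projection onto $x^\perp$.

**Lemma 8.** *Let $v,w$ be locally integrable tangent fields on $U,V$. Suppose that $\langle v(x),y\rangle+\langle x,w(y)\rangle=0$ for almost all orthogonal pairs in $U\times V$. Then, for some matrix $H$, almost everywhere*
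$$v(x)=\Pi_xHx,\qquad w(y)=-\Pi_yH^\top y.$$

*Proof.* Work near an orthogonal pair. The equation is invariant under simultaneous rotations. Averaging against a smooth approximate identity on $SO(d+1)$ gives smooth local solutions that converge to $v,w$. The fields $\Pi_xHx$ form a finite-dimensional space, so it suffices to treat smooth solutions locally.

Use an affine chart $x=[(X,1)]$, and write $|(X,1)|\,v(x)\equiv(F(X),0)$ modulo $(X,1)$. The equation says that $\langle F(X),W\rangle$ is affine along each nearby hyperplane with normal $W$. So
$$\langle D^2F(X)[\zeta,\zeta],W\rangle=0\qquad(\zeta\perp W)$$
for an open set of $W$. Substituting $\zeta=|W|^2\zeta'-\langle\zeta',W\rangle W$ makes this a polynomial identity, so it holds for all $W$.

Hence $D^2F(X)[\zeta,\zeta]$ is parallel to $\zeta$, and equals $2\langle\alpha(X),\zeta\rangle\zeta$ for some $\alpha(X)$. For $j\ne k$ this gives
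$$\partial_j^2F_k=0,\qquad\partial_j\partial_kF_k=\alpha_j,\qquad\partial_k^2F_k=2\alpha_k.$$
Equality of mixed derivatives yields $\partial_j\alpha_j=0$ and $\partial_k\alpha_j=2\partial_j\alpha_k=4\partial_k\alpha_j$. Thus $\alpha$ is constant and $F(X)=\beta+BX+\langle\alpha,X\rangle X$. This is the field $\Pi_xHx$ for
$$H=\begin{pmatrix}B&\beta\\-\alpha^\top&0\end{pmatrix}.$$

These fields are analytic and $U$ is connected, so one $H$ works throughout $U$. Then $w(y)+H^\top y$ is orthogonal to $U\cap y^\perp$, which spans $y^\perp$. This gives the formula for $w$. ∎

### B.4 Completing the Proof

By Lemma 6, it suffices to find $J$ such that $\mathrm{dist}\le J(\mathrm{err}+\theta)$ for all models on all $J$-regular samples. Suppose that there is no such $J$. Take a counterexample for each $J$ and let $J\to\infty$. Then $\mathrm{err}+\theta=o(\mathrm{dist})$, and in particular $\mathrm{err}\to0$.

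*Step 1: the distance tends to zero.* We use the density theorem of Fox, Pach and Suk (2016, Theorem 1.1). Consider a bipartite graph on points of fixed dimension, defined by boundedly many polynomial inequalities of bounded degree. If its density is at least $\beta$, it contains a complete bipartite subgraph on a fraction $c(\beta)>0$ of each side.

The misfit relation is such a graph on the points $(x_i,\hat x_i)$ and $(y_u,\hat y_u)$. Adding the two cases of (R2) at $t=1$ gives $\|(\omega_{iu}-1)\|=o(N)$. A complete subgraph of this size would therefore have weight at least $c(\beta)^2-o(1)$. So the fraction of misfit pairs tends to zero, and Lemma 7 applies.

Pass to its subsequence and choose frames with $\delta:=\bar a+\bar b\le2\,\mathrm{dist}$. Then $\delta\to0$ and $\mathrm{err}+\theta=o(\delta)$.

*Step 2: large errors carry little mass.* Fix $M\ge1$ and $L$. For dyadic $t\in[M\delta,2]$, put $t'=c_0t/2$ and
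$$I_t=\{i:t/2<a_i\le t\},\qquad T_t=\{u:b_u>t'/2\}.$$
Let $\alpha_t,\beta_t$ be the sizes of these sets divided by $N$.

For $i\in I_t$, Lemma 2(b) provides a class whose users with $t'/2<|t_{iu}|\le t'$ block $\hat x_i$. Each such pair is misfit unless $u\in T_t$. Bound the weight of these pairs from below by (R1), and their weight inside $I_t\times T_t$ from above by (R2). This gives
$$ct\alpha_t\le\mathrm{err}(I_t)+Ct\big(C_L\alpha_t\beta_t+\eta_L(\alpha_t+\beta_t)\big),$$
where $\mathrm{err}(I_t)$ is the misfit weight in the rows $I_t$.

We have $\beta_t\le C/M$ and $\sum_tt(\alpha_t+\beta_t)\le C\delta$. Summing over $t$,
$$\limsup_{J\to\infty}\frac1{N\delta}\sum_ia_i\mathbb 1(a_i>M\delta)\le C(C_L/M+\eta_L).$$
Let $M\to\infty$ and then $L\to\infty$. The same argument applies to users. Thus the rescaled errors
$$v_i=(\hat x_i-x_i)/\delta,\qquad w_u=(\hat y_u-y_u)/\delta$$
are uniformly integrable. Pass to weak limits $\pi,\pi'$ of the empirical laws of $(x_i,v_i)$ and $(y_u,w_u)$. Since all model vectors have unit length, $v\perp x$ and $w\perp y$ in the limit.

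*Step 3: the limit solves the linearized equation.* Fix $\gamma>0$ and take a dyadic $t\in(\gamma\delta/2,\gamma\delta]$. Let $\Lambda_J^\pm$ put mass $N^{-2}\omega_{iu}K_t^\pm(x_i,y_u)$ on $(x_i,v_i,y_u,w_u)$.

Test these measures against a product $F(x,v)G(y,w)$ of bounded continuous functions. By (R2), replacing $\omega K_t^\pm$ by $K_{t,L}^\pm$ changes the integral by $O(\eta_L)$. Let $J\to\infty$ and then $L\to\infty$. For both signs, the integrals converge to $\int FG\,d\Lambda$ for the same measure $\Lambda$.

Under $\Lambda$, the pair $(x,y)$ is orthogonal. Its density relative to the invariant measure is proportional to the product of the densities of $\mu$ and $\nu$. Given this pair, $v$ and $w$ are independent, with laws $\pi(\cdot\mid x)$ and $\pi'(\cdot\mid y)$.

Put $D=\langle v,y\rangle+\langle x,w\rangle$. Then
$$\langle\hat x_i,\hat y_u\rangle=t_{iu}+\delta D+\delta^2\langle v_i,w_u\rangle .$$
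On the open set $\{D<-2\gamma,\ |v|<M,\ |w|<M\}$, every pair with $0<t_{iu}\le t$ is eventually misfit. Its $\Lambda_J^+$-mass is thus at most $\mathrm{err}/t\to0$. Covering the set by countably many open products shows that its $\Lambda$-mass is zero. The measures $\Lambda_J^-$ exclude $D>2\gamma$ in the same way. As $\gamma$ and $M$ are arbitrary, $D=0$ almost everywhere.

Two independent variables with zero sum are both constant. So, for almost every $x$, the variable $\langle v,y\rangle$ is deterministic for almost all $y\in V\cap x^\perp$. These $y$ span $x^\perp$, so $v$ is a function of $x$. Likewise $w$ is a function of $y$. Lemma 8 gives a matrix $H$, and uniform integrability gives
$$\frac1N\sum_i|v_i-\Pi_{x_i}Hx_i|+\frac1N\sum_u|w_u+\Pi_{y_u}H^\top y_u|\to0 .$$

*Step 4: improving the frame.* Apply $A=I-\delta H$. We have
$$[A\hat x_i]-x_i=\delta(v_i-\Pi_{x_i}Hx_i)+O(\delta a_i+\delta^2),$$
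$$[A^{-\top}\hat y_u]-y_u=\delta(w_u+\Pi_{y_u}H^\top y_u)+O(\delta b_u+\delta^2).$$
The average error in the new frame is $o(\delta)$. This contradicts $\mathrm{dist}\ge\delta/2$. ∎

## Appendix C: Proof of Theorem 2

We use two standard facts. First, the number of pairs that two permutations order differently is at most their footrule distance (Diaconis and Graham, 1977). The expected fraction of wrongly ordered triples $(u,i,j)$ is therefore at most $4\varepsilon$.

Second, over a class of events of bounded VC dimension, empirical frequencies among all triples have expected uniform deviation at most $C\kappa^{-1/2}$. Indeed, the average over all triples is a mixture of averages over $\lfloor\kappa/2\rfloor$ disjoint, hence independent, triples. For pairs of items, the bound is $Cn^{-1/2}$.

**Part 1.** By Lemma 2(b), the horizons $e_\tau$ and $e_{\tau'}$ order a random triple differently with probability at least $c|\tau-\tau'|$. In the sample they therefore differ on a fraction at least $c|\tau-\tau'|-Z$, for all $\tau,\tau'$, where $\mathbb EZ\le C\kappa^{-1/2}$.

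Draw $\tau$ uniformly from its ball. Let $\hat\tau$ be a tilt that disagrees with the output on the fewest triples. The triangle inequality gives
$$\mathbb E|\hat\tau-\tau|\le C(\varepsilon+\kappa^{-1/2}).$$
Given the untilted sample and the algorithm's random bits, all ratings are fixed, so $\hat\tau$ takes at most $2^S$ values. Balls of radius $c2^{-S/d}$ around these values cover at most half of the ball of tilts. Hence $\mathbb E|\hat\tau-\tau|\ge c2^{-S/d}$.

**Part 2.** Since $\kappa^{-1/2}\le\sqrt\varepsilon$, the bound on $S$ follows from Part 1.

For $Q$, take $\tau=0$ and use the following count. Suppose that each of $k$ independent variables falls in any ball of radius $r$ with probability at most $Cr$. Suppose that an estimator has expected average error at most $s$, and takes at most $2^Q$ values given some side information independent of the variables. With probability at least $1/2$, at least half of its coordinates are within $4s$. For small $s$, a union bound gives
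$$\tfrac12\le2^Q\,2^k\,(4Cs)^{k/2}.$$
If $s\le C\sqrt\varepsilon$ and $\varepsilon_0$ is small, this implies $Q\ge ck\log(1/\varepsilon)$.

For $k=n$, choose a user with expected footrule at most $\varepsilon n^2$. Apply to the scores $\langle W_u,X_i\rangle$ their distribution function given $W_u$. The results are independent uniform variables, and $\hat\sigma_u(i)/n$ estimates them with expected average error at most $\varepsilon+Cn^{-1/2}$.

For $k=m$, use the items as side information. The difference of two items has a density bounded below near zero. So tastes $W,W'$ order a random pair differently with probability at least $c|W-W'|$. Let $\hat W_u$ be a taste that disagrees with $\hat\sigma_u$ on the fewest pairs. As in Part 1, the expected average of $|\hat W_u-W_u|$ is at most $C(\varepsilon+n^{-1/2})$.

The two counts give $Q\ge c\max(n,m)\log(1/\varepsilon)$.

**Part 3.** Take $\tau=0$ and reveal all ratings. In a triple $T=(u,i,j)$, distinguish the item $i$ if $n\ge m$, and the user $u$ otherwise. Call this member $v$. Put $t=c_2/\kappa$ for a small constant $c_2$.

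Choose a configuration in $V\times U\times U$ with distinct items, with $g=\langle z_{uij},e_0\rangle=0$, and with $t_{iu},t_{ju}\ne0$. The derivative of $g$ in the vector of $v$ is nonzero there. Choose a one-parameter rotation of that vector along which the derivative is nonzero.

Let $D_T$ be the event that $T$ lies in a small fixed neighbourhood of this configuration, and that rotating $v$ by the angle $t$ reverses the sign of $g$. Then $\mathbb P(D_T)\ge ct$. By Lemma 2(a), its conditional probability given the vector of $v$ is at most $Ct$.

On $D_T$, the ratings inside the triple do not change. Each of the at most $\kappa$ other ratings involving $v$ changes with conditional probability at most $Ct$. For small $c_2$, with conditional probability at least $1/2$, none changes.

If moreover $v$ occurs in no comparison, the algorithm gives the same output before and after the rotation. It is then wrong on $T$ in one of the two samples. On $D_T$, the rotation changes the sample density by a bounded factor. Hence
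$$C\,\mathbb P(T\text{ is wrong})\ge ct-\mathbb P(D_T,\ v\text{ occurs in a comparison}). \tag{7}$$

Let $R_v$ be the fraction of triples with distinguished member $v$ for which $D_T$ holds. Triples sharing only $v$ are conditionally independent, and a fraction at most $C/\kappa$ of the pairs of such triples share another member. Thus
$$\mathbb ER_v^2\le Ct^2+Ct/\kappa\le C't^2 .$$
At most $2S$ of the $\max(n,m)$ choices of $v$ occur in comparisons. By Cauchy–Schwarz, the last term of (7), averaged over $T$, is at most $Ct\sqrt{S/\max(n,m)}$.

If $S\le c(n+m)$ with $c$ small enough, the error is therefore at least $c'/\kappa$ for a constant $c'>0$. This proves Part 3. ∎
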